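# Saddle points of the rank-one biclique formulation and the lattice of maximal bicliques

Claude

*Autonomous unpublished manuscript*

**Abstract** Gillis and Glineur attached to every bipartite graph a nonnegative rank-one approximation problem whose local minima are the maximal bicliques. We ask what its other stationary points describe, and show that they describe the inclusion order on the maximal bicliques (the Galois lattice). Under the penalty already needed for the local minima, every stationary point belongs to an interval of this order, and the saddle points of index one are in bijection with the edges of its Hasse diagram. For all but finitely many such penalties, the stationary points of an interval, counted with sign, add up to its Möbius function, and those of index $k$ are at least as numerous as its $(k-2)$th reduced Betti number. We deduce an exact formula for the barrier between any two local minima and, for large penalties, the homotopy type of the sublevel sets. We also prove that, for a generic final penalty and any starting point, the algorithm of Gillis and Glineur reaches either zero or a maximal biclique in finitely many iterations.

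**Keywords** Maximal biclique · Nonnegative rank-one approximation · Saddle point · Galois lattice · Möbius function · Morse inequalities

## 1 Introduction

Finding a biclique with the most edges in a bipartite graph $G$ is NP-hard [14]. Gillis and Glineur [10] turned this into a continuous problem, $\mathrm{R1N}_d(G)$: replace the zeros of the $m\times n$ biadjacency matrix by $-d$, and look for the nearest nonnegative matrix of rank one. For $d\ge\max(m,n)$, the local minima are the maximal bicliques and the global minima are the maximum ones. Emine and Ghaddar [8] recently found, up to an additive constant, the worst-case penalty needed for the statement on global minima.

Much less is known about the saddle points, although they separate the basins in which a local method moves. It is shown in [10] that each of them is close to some biclique when $d$ is large, and that this biclique need not be maximal. Which bicliques carry saddle points, how many, and of which index? To our knowledge, this has not been asked before. The answer is governed by the topology of the partially ordered set of maximal bicliques.

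### 1.1 Outline of the paper

Section 2 recalls this order. In Sect. 3 we prove the following for $d\ge\max(m,n)$.

- The largest entries of a stationary matrix form the intersection of two comparable maximal bicliques $p\le q$. We call $(p,q)$ its type (Theorem 1).
- Each pair in which $q$ covers $p$ has exactly one stationary point, and these are all the saddle points of index one (Theorem 2).
- With finitely many values of $d$ excepted, the points of type $(p,q)$ satisfy Morse inequalities for the open interval between $p$ and $q$. Their signed count is the Möbius function $\mu(p,q)$ (Theorem 3).

Section 4 determines the barriers between local minima and the topology of the sublevel sets. Section 5 treats the algorithm of [10], and Sect. 6 discusses related models. Three technical proofs are deferred to the appendices.

### 1.2 Notation

For a vector $x$, we write $x_+=\max(0,x)$, $\operatorname{supp}x$ for its support, and $\operatorname{top}x$ for the set of positions of its largest entries. The norm $\|\cdot\|$ is Euclidean. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. Submatrices are written $M(K,L)$. Homology has coefficients in an arbitrary fixed field. The reduced homology of the empty set has dimension one in degree $-1$.

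## 2 The order on maximal bicliques

Let $G$ have edge set $E\neq\emptyset$ and biadjacency matrix $A\in\{0,1\}^{m\times n}$. For a set $S$ of rows or of columns, $N(S)$ is the set of common neighbours of $S$. Recall that $N(N(N(S)))=N(S)$. A *maximal biclique* is a pair $p=(I_p,J_p)$ of nonempty sets of rows and columns with $I_p=N(J_p)$ and $J_p=N(I_p)$. The set $P$ of maximal bicliques is ordered by

$$p\le q\iff J_p\subseteq J_q\iff I_p\supseteq I_q .$$

This is the Galois (or concept) lattice of $G$ [9], without its extreme elements if they have an empty side. For $p\le q$, the edges common to $p$ and $q$ form the biclique $I_q\times J_p$, which determines both $p$ and $q$.

We say that $q$ *covers* $p$ if $p<q$ and no element lies strictly between them. These pairs are the edges of the *Hasse diagram*. For $p<q$,

$$q\text{ covers }p\iff A(I_p\setminus I_q,\ J_q\setminus J_p)=0. \tag{1}$$

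Indeed, an edge $(i,j)$ in this block gives an intermediate element with column set $N(I_q\cup\{i\})$. Conversely, if $p<r<q$, then $(I_r\setminus I_q)\times(J_r\setminus J_p)$ is a nonempty set of edges in the block.

Let $\Delta[p,q]$ and $\Delta(p,q)$ be the simplicial complexes formed by the chains of the closed and of the open interval. For $p<q$, put

$$b_k(p,q)=\dim\widetilde H_{k-2}(\Delta(p,q)).$$

Put also $b_0(p,p)=1$ and $b_k(p,p)=0$ for $k>0$. By Hall's theorem [18, Sect. 3.8], the Möbius function of $P$ is

$$\mu(p,q)=\sum_k(-1)^kb_k(p,q). \tag{2}$$

## 3 Stationary points and intervals

Let $B=\mathbf 1\mathbf 1^T-A$, $c=d+1$ and $M=\mathbf 1\mathbf 1^T-cB$. The problem introduced in [10] is

$$\min_{u\ge0,\ v\ge0}\ \|M-uv^T\|_F^2. \tag{$\mathrm{R1N}_d(G)$}$$

**We assume throughout that $d\ge\max(m,n)$**, except during the first iterations of the algorithm in Sect. 5.

The idea of this section is that alternating minimization never removes a position from $\operatorname{top}v$. Each interval of $P$ therefore defines a convex set which the iteration cannot leave. Its proper subintervals define a subset with the homology of the suspension of $\Delta(p,q)$. If this homology is nontrivial, the iteration cannot push the convex set into the subset, and stationary points must remain outside it.

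As an illustration, take the example of [10], with $d=3$:

$$M=\begin{pmatrix}1&-3&1\\-3&1&1\\1&1&1\end{pmatrix}.$$

Its four maximal bicliques form the lattice of subsets of a two-element set. There are nine nontrivial stationary matrices. Four are local minima, and four are saddle points of index one, corresponding to the edges of the Hasse diagram. The last one has index two, with $u$ and $v$ proportional to $(x,x,1)$ for $x=(\sqrt{17}-3)/4$. It accounts for the value $\mu=1$ of the whole lattice.

### 3.1 Additional definitions

A pair of nonzero vectors $(u,v)$ is *stationary* if

$$u=\frac{(Mv)_+}{\|v\|^2},\qquad v=\frac{(M^Tu)_+}{\|u\|^2}. \tag{3}$$

These are the first-order conditions [10, Eq. (6)]. We identify pairs with the same product $uv^T$.

Let $K=\operatorname{supp}u$ and $L=\operatorname{supp}v$. Then $u(K)$ and $v(L)$ are singular vectors of $M(K,L)$ for the singular value $\sigma=\|u\|\|v\|$. We use the following terms.

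- The *value* of the point is $\sigma^2=\|M\|_F^2-\|M-uv^T\|_F^2$. For a maximal biclique, it is the number of edges.
- Its *index* is the number of singular values of $M(K,L)$ larger than $\sigma$. This is the number of negative eigenvalues of the Hessian in the nonzero variables.
- It is *nondegenerate* if $\sigma$ is a simple singular value of $M(K,L)$, $(Mv)_i<0$ for $i\notin K$, and $(M^Tu)_j<0$ for $j\notin L$.

We call $d$ *regular* if all stationary points are nondegenerate.

**Proposition 1** *All but finitely many values of $d$ are regular. For regular $d$, there is at most one stationary point with given supports.*

*Proof* See Appendix A. □

It is convenient to eliminate $u$. Let $\Sigma=\{v\in\mathbb R^n_+:\|v\|_1=1\}$, and define

$$\varphi(v)=\frac{\|(Mv)_+\|^2}{\|v\|^2},\qquad T(v)=\frac{(M^T(Mv)_+)_+}{\|(M^T(Mv)_+)_+\|_1}.$$

For fixed $v$, the minimum of the objective over $u$ is $\|M\|_F^2-\varphi(v)$. The map $T$ is one sweep of alternating minimization. It is defined and continuous where $\varphi>0$, since $v^TM^T(Mv)_+=\|(Mv)_+\|^2$. Its fixed points in $\Sigma$ correspond bijectively to the stationary points, and $\varphi$ gives their values. We identify the two notions.

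Finally, the *cell* of a pair $p\le q$ is the convex polytope

$$F_{pq}=\{v\in\Sigma:\ J_p\subseteq\operatorname{top}v,\ \operatorname{supp}v\subseteq J_q\}.$$

The cell $F_{pp}$ is a single point, which represents $p$.

### 3.2 Key lemmas

**Lemma 1** *Let $v\ge0$ be nonzero. Then $(Mv)_i\le\|v\|_1$, with equality exactly for $i\in N(\operatorname{supp}v)$. Moreover, $(Mv)_i<0$ for $i\notin N(\operatorname{top}v)$. The same holds for $M^T$.*

*Proof* We have $(Mv)_i=\|v\|_1-c\,(Bv)_i$ and $\|v\|_1\le n\max_jv_j<c\max_jv_j$. □

**Lemma 2** *Let $v\in\Sigma$ with $\varphi(v)>0$, and put $T_s(v)=(1-s)v+sT(v)$. Then $\varphi(T_s(v))\ge\varphi(v)$ for $s\in[0,1]$, and $\varphi(T(v))>\varphi(v)$ unless $T(v)=v$.*

*Proof* Let $w=M^T(Mv)_+/\|(Mv)_+\|$. For $y\in\Sigma$, we have $\sqrt{\varphi(y)}\ge w^Ty/\|y\|$, with equality at $y=v$. The right side has $T(v)$ as its unique maximizer on $\Sigma$, which gives the second claim. The first follows because the convex cone $\{y:w^Ty\ge\sqrt{\varphi(v)}\,\|y\|\}$ contains $v$ and $T(v)$. □

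**Lemma 3** *On $F_{pq}$ we have $\varphi\ge|I_q||J_p|$. The map $T$ sends a neighbourhood of $F_{pq}$ in $\Sigma$ into $F_{pq}$.*

*Proof* Let $v\in F_{pq}$ and $u=(Mv)_+$. By Lemma 1, $u$ takes its maximum, equal to $1$, on $I_q$. Since $\|v\|^2\le\max_j v_j\le1/|J_p|$, the first claim follows.

Lemma 1 also gives $(Mv)_i<0$ for $i\notin I_p$ and $(M^Tu)_j<0$ for $j\notin J_q$. These inequalities, and $u\ne0$, persist on a neighbourhood of the cell. There we have $\operatorname{supp}T(v)\subseteq J_q$ and $\operatorname{supp}u\subseteq I_p$. The latter inclusion gives $J_p\subseteq\operatorname{top}T(v)$, again by Lemma 1. □

The next lemma adapts the usual deformation and critical group arguments of Morse theory [6] to the map $T$. Let $X$ be $\Sigma$ or a cell, and let $Y\subseteq X$ be a union of cells, possibly empty. For $\lambda>0$, put

$$Z_\lambda=Y\cup\{v\in X:\varphi(v)\ge\lambda\},\qquad Z_{>\lambda}=Y\cup\{v\in X:\varphi(v)>\lambda\}.$$

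A *critical point* of $(X,Y)$ is a stationary point in $X\setminus Y$.

**Lemma 4** *Let $0<\lambda<\lambda'$.*

*(i) If no critical point has its value in $[\lambda,\lambda')$, then the inclusion $Z_{\lambda'}\subseteq Z_\lambda$ is a homotopy equivalence. If none has its value in $(\lambda,\lambda')$, then $H_*(Z_{>\lambda},Z_{\lambda'})=0$.*

*(ii) Let $d$ be regular. If $X=F_{pq}$, assume that $\operatorname{top}x=J_p$ for every critical point $x$. Then $\dim H_k(Z_\lambda,Z_{>\lambda})$ is the number of critical points of value $\lambda$ and index $k$.*

*(iii) In (ii), suppose that each critical point $x$ of value $\lambda$ and index one is interior to a segment in $X$ on which $\varphi>\lambda$ except at $x$. Then these segments form a basis of $H_1(Z_\lambda,Z_{>\lambda})$.*

*Proof* See Appendix B. □

**Lemma 5** *For any family of pairs $p\le q$, the union of the cells $F_{pq}$ is homotopy equivalent to the union of the complexes $\Delta[p,q]$.*

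*Proof* We use the nerve theorem [4, Sect. 10]: a finite union of convex polytopes, or of subcomplexes whose nonempty intersections are contractible, is homotopy equivalent to its nerve.

Cells $F_{p_1q_1},\dots,F_{p_hq_h}$ have a common point if and only if every $J_{p_i}$ is contained in $J=\bigcap_iJ_{q_i}=N(\bigcup_iI_{q_i})$. In that case $(N(J),J)$ is the greatest element of $\bigcap_i[p_i,q_i]$, so $\bigcap_i\Delta[p_i,q_i]$ is a cone. Conversely, if $r$ lies in all the intervals, then $F_{rr}$ lies in all the cells. The two families thus have the same nerve. □

### 3.3 The type of a stationary point

**Theorem 1** *Let $(u,v)$ be stationary, with supports $K,L$ and value $\sigma^2$. Put $I=\operatorname{top}u$ and $J=\operatorname{top}v$. Then $I=N(L)$, $J=N(K)$, and there is a unique pair $p\le q$ in $P$ with*

$$I=I_q\subseteq K\subseteq I_p,\qquad J=J_p\subseteq L\subseteq J_q .$$

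*If $p=q$, then $uv^T=\mathbf 1_I\mathbf 1_J^T$ and the index is zero. If $p<q$, then the index is positive and*

$$|I||J|<\sigma^2<\min(|I||L|,\ |K||J|). \tag{4}$$

*Proof* By (3) and Lemma 1, $L\subseteq N(I)$ and $K\subseteq N(J)$. Hence $N(L)$ contains $I$ and is nonempty, so $I=N(L)$ by Lemma 1. Likewise $J=N(K)$. Thus $p=(N(J),J)$ and $q=(I,N(I))$ are maximal bicliques with the stated inclusions. If $p=q$, then $M(K,L)$ is an all-ones matrix and the claim is clear.

Let $\bar u,\bar v$ be the multiples of $u,v$ with largest entry $1$, and put $\alpha=\|\bar u\|_1$, $\beta=\|\bar v\|_1$. Looking at the entries in $I$ and $J$, we see that $(M\bar v)_+=\beta\bar u$ and $(M^T\bar u)_+=\alpha\bar v$. Therefore

$$\bar u=\Big(\mathbf 1-\frac c\beta B\bar v\Big)_+,\qquad\bar v=\Big(\mathbf 1-\frac c\alpha B^T\bar u\Big)_+,\qquad\sigma^2=\alpha\beta, \tag{5}$$

where $c/\alpha>1$ and $c/\beta>1$.

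Let $p<q$. Then $K\ne I$, since otherwise $J_p=N(K)=J_q$. Similarly $L\neq J$. This gives the lower bound in (4). The row sums of $M(K,L)$ equal $|L|$ on $I$ and are negative on $K\setminus I$, so

$$\sigma^2=\alpha\beta=\bar u(K)^TM(K,L)\mathbf 1<|I||L| .$$

The other upper bound is symmetric. Finally, $\|M(K,L)\mathbf 1\|^2\ge|I||L|^2>\sigma^2|L|$, so $\sigma$ is not the largest singular value. □

We call $(p,q)$ the *type* of the point. Since $\operatorname{top}v=J_p$ and $N(\operatorname{supp}v)=I_q$,

$$\text{a point of type }(p,q)\text{ lies in }F_{rs}\iff r\le p\le q\le s. \tag{6}$$

*Remark 1 (Rounding)* The biclique $I\times J$ is the one shown to be close to $uv^T$, for large $d$, in the proof of [10, Theorem 4]. Entrywise rounding is proved there to give a biclique for $d\ge2\max(m,n)\sqrt{|E|}$. Keeping the largest entries already works for $d\ge\max(m,n)$. By (4), a saddle point also yields two maximal bicliques, $p$ and $q$, with strictly smaller objective.

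### 3.4 Saddle points of index one

When $q$ covers $p$, put $k_0=|I_q|$, $k_1=|I_p\setminus I_q|$, $l_0=|J_p|$, $l_1=|J_q\setminus J_p|$, and

$$C=\begin{pmatrix}\sqrt{k_0l_0}&\sqrt{k_0l_1}\\ \sqrt{k_1l_0}&-d\sqrt{k_1l_1}\end{pmatrix}.$$

The *weight* of the pair is the square of the smaller singular value of $C$:

$$w_d(p,q)=\frac{\tau-\sqrt{\tau^2-4c^2k_0k_1l_0l_1}}2,\qquad\tau=k_0l_0+k_0l_1+k_1l_0+d^2k_1l_1. \tag{7}$$

**Theorem 2** *If $q$ covers $p$, there is exactly one stationary point of type $(p,q)$. It has index one and value $w_d(p,q)$. There are no other stationary points of index one.*

*Proof* *Existence.* Let $q$ cover $p$. By (1), $M(I_p,J_q)$ consists of four constant blocks. Its nonzero singular values are those of $C$, and the corresponding singular vectors are constant on the blocks.

The off-diagonal entries of $C^TC$ and $CC^T$ are $(k_0-dk_1)\sqrt{l_0l_1}$ and $(l_0-dl_1)\sqrt{k_0k_1}$. Both are negative. So the smaller singular value is simple, and each of its two singular vectors has entries of one strict sign. The signs agree because the first row of $C$ is positive.

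Scale the resulting positive singular vectors of $M(I_p,J_q)$ so that $\|u\|^2\|v\|^2=w_d(p,q)$, and extend them by zero. Then (3) holds on $I_p$ and $J_q$. Lemma 1 gives $\operatorname{top}u=I_q$ and $\operatorname{top}v=J_p$, and then gives (3) in the remaining positions. This point has index one.

*Classification.* Take any stationary point of type $(p,q)$ with $p<q$. With the notation of Theorem 1, let $K'=K\setminus I$ and $L'=L\setminus J$.

Suppose first that $A(K',L')=0$, as must happen when $q$ covers $p$. For $i\in I_p$ and $i'\in K'$, we have $(B\bar v)_i\le\sum_{j\in L'}\bar v_j=(B\bar v)_{i'}$. So $\bar u_i\ge\bar u_{i'}>0$ by (5). Hence $K=I_p$, and likewise $L=J_q$. By (1), $q$ covers $p$. Since the index is positive, the point is the one constructed above.

Suppose now that $A(K',L')\ne0$. We show that the index is at least two. For $i\in K'$, let $S_i=\{j\in L':A_{ij}=0\}$. The union of these sets is $L'$, because $N(K)=J$.

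Assume that the $S_i$ form a chain. Then some $S_{i_1}$ equals $L'$, and there is a largest $S_{i_2}\neq L'$. Pick $j\in L'\setminus S_{i_2}$. Every non-neighbour of $j$ in $K$ is a non-neighbour of all of $L'$, so $\bar v_j=\max_{L'}\bar v$. By (5),

$$\max_{K'}\bar u\ \ge\ \bar u_{i_2}\ \ge\ \bar u_{i_1}+\frac c\beta\bar v_j\ >\ \max_{L'}\bar v .$$

The chain condition says that $A(K',L')$ has no $2\times2$ permutation submatrix, and is thus symmetric in rows and columns. The reverse strict inequality therefore holds too, a contradiction.

So $M(K,L)$ contains, up to order, the submatrix $\begin{pmatrix}-d&1\\1&-d\end{pmatrix}$. By interlacing, its second singular value is at least $d-1$. At each of the two positions $(i,j)$ holding $-d$, Eq. (5) gives $\bar u_i+\bar v_j<1$. Consequently

$$\sigma\le\frac{\alpha+\beta}2<\frac{|K|+|L|-2}2\le d-1,$$

and the index is at least two. □

### 3.5 Saddle points of arbitrary index

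For regular $d$, let $\nu_k(p,q)$ be the number of stationary points of type $(p,q)$ and index $k$. The following is our main result.

**Theorem 3** *Let $d\ge\max(m,n)$ and $p\le q$. If $b_k(p,q)\ne0$ for some $k$, then there is a stationary point of type $(p,q)$. If $d$ is regular, then*

$$\sum_k\nu_k(p,q)\,t^k=\sum_kb_k(p,q)\,t^k+(1+t)\,Q_{pq}(t) \tag{8}$$

*for a polynomial $Q_{pq}$ with nonnegative integer coefficients. In particular,*

$$\nu_k(p,q)\ge b_k(p,q)\qquad\text{and}\qquad\sum_k(-1)^k\nu_k(p,q)=\mu(p,q).$$

*Proof* If $p=q$, the point $F_{pp}$ is stationary by Lemma 3, and Theorem 1 applies. Let $p<q$, and take $X=F_{pq}$ and $Y=Y'\cup Y''$, where

$$Y'=\bigcup_{p<r\le q}F_{rq},\qquad Y''=\bigcup_{p\le s<q}F_{ps}.$$

By (6), the critical points of $(X,Y)$ are exactly the stationary points of type $(p,q)$.

The sets $Y'$ and $Y''$ are contractible, being star-shaped about $F_{qq}$ and $F_{pp}$ respectively. Moreover, $F_{rq}\cap F_{ps}$ equals $F_{rs}$ if $r\le s$, and is empty otherwise. By Lemma 5,

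$$Y'\cap Y''=\bigcup_{p<r\le s<q}F_{rs}\ \simeq\ \Delta(p,q).$$

As $X$ is convex, the exact sequence of the pair and the Mayer–Vietoris sequence give

$$H_k(X,Y)\cong\widetilde H_{k-1}(Y)\cong\widetilde H_{k-2}(\Delta(p,q)). \tag{9}$$

By Lemma 3, $Z_\lambda=Z_{>\lambda}=X$ for small $\lambda>0$, while $Z_\lambda=Y$ for large $\lambda$. If there is no critical point, Lemma 4(i) gives $H_*(X,Y)=0$. This proves the first claim.

Now let $d$ be regular, and let $\lambda_1>\dots>\lambda_h$ be the critical values. Consider the filtration

$$Y\subseteq Z_{>\lambda_1}\subseteq Z_{\lambda_1}\subseteq\dots\subseteq Z_{>\lambda_h}\subseteq Z_{\lambda_h}\subseteq X .$$

By Lemma 4, the Poincaré polynomials of its consecutive pairs add up to $\sum_k\nu_k(p,q)t^k$. By the exact sequences of triples [13, Sect. 5], this sum exceeds the Poincaré polynomial of $(X,Y)$ by $1+t$ times a polynomial with nonnegative integer coefficients. Together with (9), this is (8). For the last identity, set $t=-1$ and use (2). □

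*Remark 2 (The bound on $d$)* For $d<\max(m,n)-1$, a maximal biclique need not be stationary [10, Remark 1]. Theorem 3 can then fail already for $p=q$.

In the next three examples, $d$ is regular.

*Example 1 (Equality)* Every finite distributive lattice is realized with $\nu_k=b_k$ on all intervals. Given a finite poset $(\Omega,\preceq)$, index rows and columns by $\Omega\cup\{0\}$. Let $A_{ij}=0$ exactly when $i,j\in\Omega$ and $i\preceq j$. Then $P$ is the lattice of down-sets of $\Omega$.

Consider a stationary point of type $(p,q)$ with $p<q$, and put $S=J_q\setminus J_p=I_p\setminus I_q$. If $j$ is minimal in $S$, then $\bar v_j<1$ forces $\bar u_j>0$ by (5). As $\bar u$ is order-preserving on $S$, it is positive on $S$. By symmetry, so is $\bar v$. If $i\prec j$ in $S$, then (5) gives both $\bar u_j>\bar v_i$ and $\bar v_i>\bar u_j$, which is impossible. So $S$ is an antichain, and the supports are determined by the type.

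When $S$ is an antichain, the interval is Boolean and $\Delta(p,q)$ is a sphere of dimension $|S|-2$. By Proposition 1 and Theorem 3, each Boolean interval of rank $k$ carries exactly one stationary point, of index $k$. The other intervals carry none.

*Example 2 (Cancellation)* Index rows and columns by $\{0,\dots,r\}$ with $r\ge2$, and let $A_{ij}=1$ exactly when $i=j$ or $ij=0$. Then $P$ has a least element, a greatest element and $r$ incomparable elements between them. For each $S\subseteq\{1,\dots,r\}$ of size $k\ge2$, the vectors $\bar u=\bar v=\mathbf 1_{\{0\}}+x\mathbf 1_S$ solve (5), where $x\in(0,1)$ satisfies $x=1-c(k-1)x/(1+kx)$. The whole interval thus carries at least $2^r-r-1$ saddle points, while their signed count is $\mu=r-1$.

*Example 3 (Arbitrary complexes)* Take a nonempty finite simplicial complex that is not a cone. Let $A$ be its facet–vertex incidence matrix, bordered by a row and a column of ones. The open interval between the extreme elements of $P$ consists of the nonempty intersections of facets, and is homotopy equivalent to the complex [4, Sect. 10]. So the saddle points attached to a single edge of $G$ obey the Morse inequalities of the given complex, shifted by two. Their signed count is its reduced Euler characteristic, which is #P-hard to compute [15].

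## 4 Barriers and sublevel sets

For $\lambda>0$, consider the sublevel set

$$\mathcal R_\lambda=\{uv^T:\ u,v\ge0,\ \|M-uv^T\|_F^2\le\|M\|_F^2-\lambda\}.$$

Each of its elements has a unique factorization with $v\in\Sigma$. The objective is convex in $u$, so moving $u$ linearly to $(Mv)_+/\|v\|^2$ is a deformation retraction. Thus

$$\mathcal R_\lambda\simeq\{v\in\Sigma:\varphi(v)\ge\lambda\}. \tag{10}$$

Let $\Gamma_\lambda$ be the subgraph of the Hasse diagram formed by the maximal bicliques with at least $\lambda$ edges and the covering pairs of weight at least $\lambda$. By (4), both ends of such a pair have more than $\lambda$ edges.

**Theorem 4** *Let $d\ge\max(m,n)$ and $\lambda>0$. Two maximal bicliques with at least $\lambda$ edges are joined by a path in $\mathcal R_\lambda$ if and only if they are joined by a path in $\Gamma_\lambda$.*

The barrier between two local minima is therefore given by a bottleneck path in the Hasse diagram, with the explicit weights (7).

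*Proof* We use (10), with $X=\Sigma$ and $Y=\emptyset$.

Let $q$ cover $p$. The segment from $F_{pp}$ to $F_{qq}$ consists of the normalized vectors $\mathbf 1_{J_p}+y\mathbf 1_{J_q\setminus J_p}$ with $0\le y\le1$. For $y\le y_0=l_0/(dl_1)$, the function $\varphi$ is the Rayleigh quotient of $C^TC$ at $(\sqrt{l_0},y\sqrt{l_1})$. For $y\ge y_0$, it equals $k_0(l_0+l_1y)^2/(l_0+l_1y^2)$, which increases with $y$. The saddle point of Theorem 2 lies on this segment, with $0<y<y_0$. Hence $\varphi>w_d(p,q)$ at all other points of the segment. This proves sufficiency.

For necessity, first let $d$ be regular. We let $\lambda$ decrease through the finitely many critical values. Between them, $\Gamma_\lambda$ does not change, and by Lemma 4(i) neither do the components of $Z_\lambda$. Let $\lambda$ be critical. A maximal biclique with exactly $\lambda$ edges is an isolated point of $Z_\lambda$, by Lemmas 2 and 3. By Theorem 2 and Lemma 4(iii), the segments of the covering pairs of weight $\lambda$ form a basis of $H_1(Z_\lambda,Z_{>\lambda})$. Their boundaries therefore span the kernel of $H_0(Z_{>\lambda})\to H_0(Z_\lambda)$. So components merge exactly along the new edges of $\Gamma_\lambda$, which completes the induction.

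For arbitrary $d$, choose regular values $d_\ell\downarrow d$. A path on which $\varphi\ge\lambda$ for the penalty $d$ has $\varphi\ge\lambda-o(1)$ for the penalty $d_\ell$. Its ends are thus joined by simple paths of the Hasse diagram with weights $w_{d_\ell}\ge\lambda-o(1)$. One of these paths occurs infinitely often, and it lies in $\Gamma_\lambda$ by continuity of (7). □

For a larger penalty, the whole homotopy type is combinatorial.

**Theorem 5** *Let $d\ge(m+n)|E|$ and let $\lambda$ be a positive integer. Then $\mathcal R_\lambda$ is homotopy equivalent to the complex of those chains of $P$ whose members have at least $\lambda$ edges in common.*

*Proof* Consider a stationary point, with the notation of Theorem 1. Each $i\in K\setminus I$ has a non-neighbour in $L$, so $\bar u_i<\alpha/c$ by (5), as in [10, Lemma 5]. Hence $\alpha-|I|\le m\alpha/c$, and similarly $\beta-|J|\le n\beta/c$. Since $\sigma^2\le|I||L|\le|E|$,

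$$\sigma^2-|I||J|=(\alpha-|I|)\beta+|I|(\beta-|J|)\le\frac{(m+n)\sigma^2}c<1 .$$

Take $X=\Sigma$, and let $Y$ be the union of the cells with $|I_q||J_p|\ge\lambda$. A stationary point outside $Y$ has $|I||J|\le\lambda-1$, so its value is below $\lambda$. Lemma 4(i), with $\lambda'$ large, gives $Z_\lambda\simeq Y$. By Lemma 3, $Z_\lambda$ is the right side of (10). Lemma 5 identifies $Y$ with the stated complex. □

## 5 Termination of the biclique finding algorithm

Algorithm 1 of [10] starts from a vector $v^0$ and a penalty $d=d_0>0$. Up to a rescaling of the factors, it repeats

$$u\leftarrow\frac{(Mv)_+}{\|v\|^2},\qquad v\leftarrow\frac{(M^Tu)_+}{\|u\|^2},\qquad d\leftarrow\min(\gamma d,D), \tag{11}$$

where $\gamma>1$. For $D=2\max(m,n)\sqrt{|E|}$, it is proved in [10] that its limit points round to bicliques. Their maximality is observed in experiments and explained by analogy with the power method.

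The general results on avoiding saddle points from a random start [12] require the iteration to be a local diffeomorphism. Here it collapses open sets, by Lemma 3. We use the final penalty as the generic parameter instead, and then no randomness in the starting point is needed.

**Theorem 6** *Fix $G$, a nonzero $v^0\ge0$, $d_0>0$ and $\gamma>1$. For all but countably many $D\ge2\max(m,n)$, either iteration (11) produces $u=0$, or after finitely many steps $uv^T$ is constant and equal to the matrix of a maximal biclique.*

*Proof* See Appendix C. □

The outcome $u=0$ does occur when the penalty is too large too early [10, Sect. 4.1.1]. The theorem applies almost surely if $D$ is drawn from a continuous distribution on the stated range. It makes no claim about a prescribed value of $D$.

## 6 Links with other models

After normalization, the solutions of (3) are Pareto singular vectors of $-M$ in the sense of Seeger and Sossa [16]. Theorem 3 thus gives topological lower bounds on the number of such pairs for this family of matrices.

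For cliques, Belachew and Gillis [1] gave a symmetric version of $\mathrm{R1N}_d(G)$. Beretta, Torcinovich and Pelillo [3] related the generalized KKT points of the Motzkin–Straus program to regularity and symmetry of induced subgraphs. Siu [17] recently computed the persistent homology of another rank-one landscape, that of positive orthogonally decomposable tensors.

Two precedents come from neural networks. Bělohlávek [2] realized the elements of a concept lattice as the stable states of a bidirectional associative memory, which is a binary counterpart of (11). Curto, Geneson and Morrison [7] proved that the signs of the fixed points of a nondegenerate competitive threshold-linear network add up to one. The signed count in Theorem 3 is equivalent, by Möbius inversion, to an identity of this kind in every cell.

Finally, the shift by two in (9) has a purely order-theoretic counterpart in Walker's work on posets of intervals [19].

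## 7 Conclusion

The local minima of $\mathrm{R1N}_d(G)$ were known to be the elements of $P$. We have shown that its saddle points of index one are the covering pairs. For regular penalties, its stationary points compute the Möbius function of every interval and bound its homology. This gave the barriers between local minima and a finite termination theorem for alternating minimization.

Theorem 3 does not decide whether an interval with trivial homology carries saddle points, whose signs would then cancel. We also leave open whether the exceptional set of Theorem 6 is finite.

## Appendix A: Proof of Proposition 1

Fix nonempty sets $K$ and $L$, and define

$$H=\begin{pmatrix}0&B(K,L)\\B(K,L)^T&0\end{pmatrix},\qquad e=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad f=\begin{pmatrix}0\\\mathbf 1\end{pmatrix},\qquad S(t)=t(ef^T+fe^T)-H .$$

The matrix $cS(1/c)$ has zero diagonal blocks and off-diagonal blocks $M(K,L)$ and $M(K,L)^T$. Let $R=(\theta\,\mathrm{Id}+H)^{-1}$, and consider the rational functions of $\theta$

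$$a=e^TRe,\qquad b=f^TRf,\qquad g=e^TRf .$$

As $\theta\to\infty$, we have $\theta R\to\mathrm{Id}$, so $\theta a\to|K|$ and $\theta b\to|L|$. Call $\theta$ *ordinary* if $R$ exists and $ab\ne0$. All but finitely many $\theta$ are ordinary.

Let $z\ne0$ satisfy $S(1/c)z=\theta z$ with $\theta$ ordinary. In the appendices we write $\alpha=e^Tz$ and $\beta=f^Tz$. Then $cz=R(\beta e+\alpha f)$, so $(\alpha,\beta)\ne(0,0)$. Multiplying by $e^T$ and $f^T$ gives $c\alpha=\beta a+\alpha g$ and $c\beta=\beta g+\alpha b$, whence $\beta^2a=\alpha^2b$. So $\alpha$ and $\beta$ are both nonzero, and $r=\beta/\alpha$ satisfies

$$r^2=b/a,\qquad c=g+ar,\qquad cz=\alpha R(re+f). \tag{12}$$

In particular, an ordinary eigenvalue is simple: a two-dimensional eigenspace would contain a nonzero vector with $\alpha=0$.

Take a stationary point with supports $K,L$, scaled so that $\|u\|=\|v\|$. It gives a positive eigenvector $z=(u(K),v(L))$ of $S(1/c)$, with $\theta=\sigma/c$.

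Each $\theta$ arises in this way for at most one $c$. Indeed, suppose that $S(t)z=\theta z$ and $S(t')z'=\theta z'$ with $z,z'>0$. Then $(t-t')\,z'^T(ef^T+fe^T)z=0$, so $t=t'$. It therefore suffices to show that degenerate points give only finitely many $\theta$.

We may assume that $\theta$ is ordinary, so that $\sigma$ is simple. Suppose that $(Mv)_i=0$ for some $i\notin K$, and let $h=(0,B(i,L))^T$. Then $\beta=c\,h^Tz$, which by (12) reads $r(1-h^TRe)=h^TRf$. Squaring gives

$$b\,(1-h^TRe)^2-a\,(h^TRf)^2=0 .$$

The left side is a rational function of $\theta$, asymptotic to $|L|/\theta$ at infinity. It thus has finitely many zeros. Columns are treated symmetrically, and there are finitely many choices of $K$, $L$ and the extra row or column. This proves the first claim.

Two positive right singular vectors of $M(K,L)$ are not orthogonal, so they have the same singular value. For regular $d$ this value is simple, which proves the second claim. □

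## Appendix B: Proof of Lemma 4

By Lemmas 2 and 3 and the convexity of the cells, the homotopy $T_s$ from the identity to $T$ preserves $Y$ and all the sets $Z_\lambda$ and $Z_{>\lambda}$. By Lemma 3, there is an open neighbourhood $U$ of $Y$ with $T(U)\subseteq Y$.

*(i)* The compact semialgebraic pair $(Z_\lambda,Z_{\lambda'})$ can be triangulated [5, Theorem 9.2.1]. Hence some open neighbourhood $W$ of $Z_{\lambda'}$ in $Z_\lambda$ deformation retracts onto $Z_{\lambda'}$. By compactness, $Z_{\lambda''}\subseteq W$ for some $\lambda''\in(\lambda,\lambda')$.

The compact set $\{v\in X\setminus U:\lambda\le\varphi(v)\le\lambda''\}$ contains no fixed point. So $\varphi\circ T-\varphi$ is bounded below on it by a positive constant. It follows that $T^\ell(Z_\lambda)\subseteq Z_{\lambda''}\subseteq W$ for some $\ell$. The map $T^\ell$ is homotopic to the identity on both $Z_\lambda$ and $Z_{\lambda'}$. Composing it with the retraction of $W$ therefore gives a homotopy inverse of the inclusion.

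For the second statement, take a relative cycle of $(Z_{>\lambda},Z_{\lambda'})$. The part of its support outside $U$ is compact, and $\varphi>\lambda$ there. Its image under $T$ thus lies in $Z_{\lambda''}$ for some $\lambda''\in(\lambda,\lambda')$. This image is homologous to the cycle, and is a relative boundary by the first statement.

*(ii)* Let $\mathcal C$ be the finite set of critical points of value $\lambda$, and let $Z'=Z_{>\lambda}\cup\mathcal C$. The homotopy $T_s$ preserves $Z'$, and $T(Z_\lambda)\subseteq Z'$ by Lemma 2. Using excision, we obtain

$$H_*(Z_\lambda,Z_{>\lambda})\cong H_*(Z',Z'\setminus\mathcal C)\cong\bigoplus_{x\in\mathcal C}H_*(Z',Z'\setminus\{x\}). \tag{13}$$

Fix $x\in\mathcal C$, with supports $K,L$ and index $k$. Put

$$Q(v)=\|M(K,:)v\|^2-\lambda\|v\|^2 .$$

By nondegeneracy, $(Mv)_+$ has support $K$ for $v$ near $x$. Since $Y$ is closed, $Z'$ coincides near $x$ with $\{v\in X:Q(v)>0\}\cup\{x\}$.

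If $X=\Sigma$, let $V=\mathbb R^L$ and $L^*=\{1,\dots,n\}$. If $X=F_{pq}$, let $V$ consist of the vectors of $\mathbb R^L$ that are constant on $J_p$, and let $L^*=J_q$. Rescale the points near $x$ so that they lie in the hyperplane $x+x^\perp$. This does not change the sign of $Q$. A neighbourhood of $x$ in $X$ then becomes the set of points

$$x+y+y',\qquad y\in V\cap x^\perp,\quad y'\in\mathbb R_+^{L^*\setminus L},\quad\|y\|,\|y'\|<\varepsilon .$$

When $X$ is a cell, this uses the assumption $\operatorname{top}x=J_p$.

By nondegeneracy, $\partial Q/\partial v_j<0$ near $x$ for $j\notin L$. Shrinking $y'$ to zero therefore does not decrease $Q$, and retracts the local pair in (13) onto its part with $y'=0$. On that part, $Q(x+y)=Q(y)$.

The orthogonal complement of $V$ in $\mathbb R^L$ lies in the kernel of $M(K,L)$: either it is zero, or it consists of vectors with zero sum supported on the equal columns $J_p$. So $V$ contains all right singular vectors with nonzero singular value. Hence $Q$ is nondegenerate on $V\cap x^\perp$, with exactly $k$ positive eigenvalues. In a ball of this space, $\{Q>0\}\cup\{0\}$ is contractible and $\{Q>0\}$ is homotopy equivalent to the sphere of dimension $k-1$. The summand of $x$ in (13) is thus one-dimensional and lies in degree $k$.

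*(iii)* A segment with $x$ in its interior has $y'=0$. It becomes a piece of a line through the origin in $\{Q>0\}\cup\{0\}$. For $k=1$, its two halves lie in the two opposite components of $\{Q>0\}$. The segment therefore generates the summand of $x$. It contains no other point of $\mathcal C$, so it vanishes in the other summands. □

## Appendix C: Proof of Theorem 6

Let $v$ be the iterate at the moment when the penalty is first set to $D$. It depends on $D$ only through the number of preceding steps, so there are countably many possibilities for it. We may thus fix $v$, put $d=D$, and study the sequence $T^\ell(v)$. By Proposition 1, we may assume that $d$ is regular. If $\varphi(v)=0$, the next step gives $u=0$. Suppose that $\varphi(v)>0$.

*Convergence.* By Lemma 2, the sequence is well defined and all its limit points are fixed by $T$. The differences of consecutive terms therefore tend to zero. As there are finitely many fixed points, the sequence converges to one of them, say $x$. If $x$ has type $(p,p)$, it is reached in finitely many steps by Lemma 3.

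Otherwise, the supports $K,L$ of $x$ satisfy $B(K,L)\neq0$. By nondegeneracy, the iteration eventually has these supports, and is then the power method for $M(K,L)^TM(K,L)$. Since it converges to $x$, some iterate with support $L$ is orthogonal to every right singular vector of $M(K,L)$ whose singular value exceeds $\sigma$.

Up to scaling, this iterate is obtained from $v$ by multiplying by finitely many submatrices of $M$ and $M^T$, indexed by the successive supports. It is thus proportional to $\pi(c)$, for a polynomial $\pi$ with values in $\mathbb R^L$ that depends only on $v$ and on these supports. Since $M=\mathbf 1\mathbf 1^T$ at $c=0$, the vector $\pi(0)$ is a positive multiple of $\mathbf 1$.

There are countably many triples $(K,L,\pi)$. We fix one and show that the orthogonality holds for only countably many $c>2\max(m,n)$.

*An unstable direction.* We use the notation of Appendix A. By Rellich's theorem [11, Ch. II, Sect. 6], the symmetric matrices $S(t)$ have an orthonormal eigenbasis which, with its eigenvalues, is analytic in $t\in\mathbb R$.

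The matrix $H$ is the adjacency matrix of a bipartite graph with at least one edge, so its largest eigenvalue $\rho$ is at least $1$. The eigenspace of $\rho$ has an orthonormal basis formed by Perron vectors of connected components. Each of them has $e^Tz>0$ and $f^Tz>0$. The compression of $ef^T+fe^T$ to this eigenspace therefore has positive trace. Along an analytic eigenpair, $\theta'=z^T(ef^T+fe^T)z$. So some eigenpair $(\theta(t),z(t))$ has $\theta(0)=-\rho$ and $\theta'(0)>0$.

We also have $|\theta'|\le\sqrt{|K||L|}\le\max(m,n)$. For $c>2\max(m,n)$, this and (4) give

$$c\,|\theta(1/c)|\ge c-\max(m,n)>\max(m,n)\ge\sigma .$$

The second block of $z(1/c)$ is thus a right singular vector of $M(K,L)$ with singular value above $\sigma$. Writing $\hat\pi=(0,\pi)$, the orthogonality implies

$$\hat\pi(c)^Tz(1/c)=0. \tag{14}$$

The left side is analytic in $c$. It remains to show that it does not vanish identically.

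*Nonvanishing.* Suppose that it does, and put

$$\Psi(\theta,r)=\hat\pi(g+ar)^TR\,(re+f).$$

This is a polynomial in $r$ whose coefficients are rational in $\theta$. The product $\Psi(\theta,r)\Psi(\theta,-r)$ is even in $r$. Substituting $r^2=b/a$ therefore turns it into a rational function $\Xi(\theta)$.

The analytic function $\theta(1/c)$ is not constant, so it takes infinitely many ordinary values. By (12) and (14), $\Xi$ vanishes at each of them. Hence $\Xi=0$.

Now let $\theta\to+\infty$, with $r=\sqrt{b/a}$. Then $r\to\sqrt{|L|/|K|}$, $g\pm ar\to0$ and $\theta R\to\mathrm{Id}$. As $\hat\pi^Te=0$, it follows that

$$\theta\,\Psi(\theta,\pm r)\to\mathbf 1^T\pi(0)>0 .$$

So $\theta^2\,\Xi(\theta)$ has a positive limit, a contradiction. □

## References

1. Belachew, M.T., Gillis, N.: Solving the maximum clique problem with symmetric rank-one non-negative matrix approximation. J. Optim. Theory Appl. **173**, 279–296 (2017)
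2. Bělohlávek, R.: Representation of concept lattices by bidirectional associative memories. Neural Comput. **12**, 2279–2290 (2000)
3. Beretta, G., Torcinovich, A., Pelillo, M.: On generalized KKT points for the Motzkin–Straus program. arXiv:2305.08519 (2023)
4. Björner, A.: Topological methods. In: Handbook of Combinatorics, pp. 1819–1872. Elsevier, Amsterdam (1995)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
6. Chang, K.-C.: Infinite Dimensional Morse Theory and Multiple Solution Problems. Birkhäuser, Boston (1993)
7. Curto, C., Geneson, J., Morrison, K.: Fixed points of competitive threshold-linear networks. Neural Comput. **31**, 94–155 (2019)
8. Emine, Y., Ghaddar, B.: Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239 (2026)
9. Ganter, B., Wille, R.: Formal Concept Analysis: Mathematical Foundations. Springer, Berlin (1999)
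10. Gillis, N., Glineur, F.: A continuous characterization of the maximum-edge biclique problem. J. Glob. Optim. **58**, 439–464 (2014)
11. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
12. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
13. Milnor, J.: Morse Theory. Princeton University Press, Princeton (1963)
14. Peeters, R.: The maximum edge biclique problem is NP-complete. Discret. Appl. Math. **131**, 651–654 (2003)
15. Roune, B.H., Sáenz-de-Cabezón, E.: Complexity and algorithms for Euler characteristic of simplicial complexes. J. Symb. Comput. **50**, 170–196 (2013)
16. Seeger, A., Sossa, D.: Cone-constrained singular value problems. J. Convex Anal. **30**, 1285–1306 (2023)
17. Siu, C.: The global topology of orthogonally decomposable tensor landscapes. arXiv:2609.14186 (2026)
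18. Stanley, R.P.: Enumerative Combinatorics, vol. 1, 2nd edn. Cambridge University Press, Cambridge (2012)
19. Walker, J.W.: Canonical homeomorphisms of posets. Eur. J. Comb. **9**, 97–107 (1988)
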